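# On the optimal strategy sets of a linear game over a symmetric cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Ravindran extended to self-dual cones the theorems of Kaplansky and Raghavan on completely mixed games. We study games that need not be completely mixed. For symmetric cones, we determine all pairs of sets that occur as the optimal strategy sets of a linear game. Apart from an evident representability condition, the only constraint is an explicit two-sided dimension inequality. For arbitrary self-dual cones, we give a criterion in terms of facial reduction sequences, which contains the uniqueness theorem for completely mixed games. We also show that if a **Z**-transformation on a Euclidean Jordan algebra has value zero and a unique optimal pair $(\bar x,\bar y)$, then either the game is completely mixed, or $\bar x\perp\bar y$ and $\operatorname{rank}\bar y\in\{1,\operatorname{rank}\bar x\}$. On simple algebras, we classify the unique optimal pairs of **Z**-transformations for each sign of the value.

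*MSC:* 91A05, 17C20, 15B48, 90C25

*Keywords:* Self-dual cone, Euclidean Jordan algebra, optimal strategy, dimension relation, **Z**-transformation

## 1. Introduction

The subject of this paper is the solution set of a zero-sum game. We begin with a matrix game. Kaplansky [11] proved that if the matrix is square and every optimal strategy of one player is strictly positive, then both players have unique, strictly positive optimal strategies. Bohnenblust, Karlin and Shapley [2] and Gale and Sherman [6] found the law behind this result. Let $X$ and $Y$ be the optimal sets of the two players, and let $\operatorname{codim}X$ be the codimension of $X$ in the smallest face of the simplex containing it. Then every matrix game satisfies

$$\delta:=\operatorname{codim}X-\operatorname{codim}Y=0. \tag{1}$$

Together with a bound on the number of inequalities defining $X$ and $Y$, this relation characterizes the pairs of optimal sets.

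Now let $V_1,V_2$ be real inner product spaces of finite dimensions $n_1,n_2$, with self-dual cones $K_i$ and interior points $e_i\in K_i^\circ$. The strategy sets are $\Delta_i=\{x\in K_i:\langle x,e_i\rangle=1\}$. A linear transformation $L:V_1\to V_2$ defines a game with value

$$v(L)=\max_{x\in\Delta_1}\min_{y\in\Delta_2}\langle Lx,y\rangle=\min_{y\in\Delta_2}\max_{x\in\Delta_1}\langle Lx,y\rangle .$$

The game is *completely mixed* if all optimal strategies of both players are interior points. For $K_1=K_2$ and $e_1=e_2$, Gowda and Ravindran [8, Theorem 5] showed that Kaplansky's theorem remains true. Extending a result of Raghavan [14], they also showed that a **Z**-transformation with positive value is completely mixed [8, Theorem 6]. Later, Gowda [7] proved that a **Z**-transformation with value zero is completely mixed exactly when it leaves the span of no nontrivial face invariant.

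These results leave open what the optimal sets can be when the game is not completely mixed. Dresher and Karlin [4] obtained dimensional properties of solutions of games over convex sets. Ickstadt, Theobald and Tsigaridas [9] showed that the optimal sets of a semidefinite game are spectrahedra. We know of no earlier characterization of the pairs of optimal sets over non-polyhedral symmetric cones, where (1) can fail. We prove the following.

- Over arbitrary self-dual cones, prescribed optimal sets and slacks come from a game if and only if they admit two sufficiently short, mutually orthogonal facial reduction sequences satisfying an independence condition (Theorem 1). The Kaplansky theorem of [8] follows (Corollary 1).
- Over symmetric cones, this criterion is equivalent to
$$\sigma-m_1\le\delta\le m_2-\sigma,$$
where $m_1,m_2$ and $\sigma\in\{0,1,2,\infty\}$ are read off from the faces containing the optimal strategies and their slacks (Theorem 2). Eliminating the slacks gives the exact range of $\delta$ for every pair of faces (Theorem 3).
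- If a **Z**-transformation on a Euclidean Jordan algebra has value zero and a unique optimal pair $(\bar x,\bar y)$, then either both strategies are interior, or $\bar x\perp\bar y$ and $\operatorname{rank}\bar y\in\{1,\operatorname{rank}\bar x\}$ (Theorem 4).
- On a simple algebra, all the pairs just described occur. This yields the complete list of unique optimal pairs of **Z**-transformations with positive, zero, and negative value (Theorem 5).

Our first tool is the facial reduction of Borwein and Wolkowicz [3]. The dimension count in Theorem 1 is of the kind used by Pataki [12] for conic programs, and Im and Wolkowicz [10] sharpened such a count by the number of reduction steps. The closest antecedent of Theorem 1 is Pataki's normal form [13], in which two reduction sequences certify the failure of strict complementarity in a semidefinite program. In our problem the optimal sets are prescribed, the constraint space must be the graph of a map, and the cone is a product. The product structure is responsible for the cases $\sigma=2$ and $\sigma=\infty$.

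Section 2 collects background material. Section 3 treats self-dual cones, Section 4 symmetric cones, and Section 5 **Z**-transformations. Two open problems close the paper.

## 2. Preliminaries

### 2.1. Self-dual cones and optimal cones

For a self-dual cone $K$, we write $x\ge0$ if $x\in K$ and $x>0$ if $x\in K^\circ$. The map $x\mapsto\langle b,x\rangle a$ is denoted by $ab^T$. For a convex cone $X\subseteq K$, let $\Phi(X)$ be the smallest face of $K$ containing $X$, and put

$$\dim X=\dim\operatorname{span}X,\qquad \operatorname{codim}X=\dim\Phi(X)-\dim X.$$

The relative interior $\operatorname{ri}X$ lies in $\operatorname{ri}\Phi(X)$. A linear functional that is nonnegative on a convex set and vanishes at a relative interior point vanishes on the whole set.

The *optimal cones* $X(L)$ and $Y(L)$ are the cones generated by the optimal strategies of players I and II. With $L_0=L-v(L)e_2e_1^T$, self-duality gives

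$$X(L)=\{x\ge0:L_0x\ge0\},\qquad Y(L)=\{y\ge0:L_0^Ty\le0\}. \tag{2}$$

Conversely, if the two cones on the right are nonzero for some map $L_0$, then $v(L_0)=0$. So, in asking which pairs of optimal cones occur, we may assume that the value is zero, and the answer does not depend on $e_1,e_2$. Passing from $L$ to $-L^T$ exchanges the players.

### 2.2. Euclidean Jordan algebras

Let $V$ be a Euclidean Jordan algebra with unit $e$ and symmetric cone $K$. For an idempotent $c$, put $V(c)=\{x:c\circ x=x\}$ and $K(c)=K\cap V(c)$. We call $c$ *central* if its component in each simple ideal is zero or the unit of that ideal. We use the following standard facts; see [5, Chapters III, IV and VI].

**(J1)** The faces of $K$ are the cones $K(c)$. Each is self-dual in $V(c)$, and $K\cap c^\perp=K(e-c)$. The *support* of $x\ge0$ is the idempotent $c$ with $x\in\operatorname{ri}K(c)$, and $\operatorname{rank}x=\operatorname{tr}c$. Automorphisms of $K$ preserve rank.

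**(J2)** Orthogonal idempotents $c_1,\dots,c_m$ with sum $e$ give the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, with $V_{ii}=V(c_i)$. For $i\ne j$,

$$V_{ij}\circ V_{ij}\subseteq V_{ii}+V_{jj},\qquad (V_{ii}+V_{jj})\circ V_{ij}\subseteq V_{ij},$$

and $V_{ij}\ne0$ if and only if $c_i$ and $c_j$ have nonzero components in a common simple ideal. For $h\in V_{ij}$, we have $\langle h^2,c_i\rangle=\frac12\|h\|^2$. If $V$ is simple and $c_i,c_j$ have equal rank, then $h^2=c_i+c_j$ for some $h\in V_{ij}$.

**(J3)** For $a>0$, the quadratic representation $g_a(x)=2a\circ(a\circ x)-a^2\circ x$ is a self-adjoint automorphism of $K$. If $a=\sum a_i$ with $a_i\in V_{ii}$, then $g_a$ preserves every $V_{ij}$, and $g_ac_i=a_i^2$. If $a=\sum t_ic_i$, then $g_a$ acts on $V_{ij}$ as the scalar $t_it_j$.

**(J4)** Let $m=2$ and $z\in V_{12}$. Define $N_z$ by

$$N_zx=2z\circ x\ \text{ on }V_{11},\qquad N_zx=2c_2\circ(z\circ x)\ \text{ on }V_{12},\qquad N_z=0\ \text{ on }V_{22}.$$

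It maps $V_{11}$ into $V_{12}$ and $V_{12}$ into $V_{22}$. For every real $t$, the Frobenius transformation $\exp(tN_z)$ is an automorphism of $K$. If $x\ge0$ has support $c_1$, then $z\mapsto z\circ x$ is a bijection of $V_{12}$.

### 2.3. Z-transformations

A linear map $L$ on $V$ is a **Z**-*transformation* if $\langle Lx,y\rangle\le0$ whenever $x,y\ge0$ and $x\perp y$. By Schneider and Vidyasagar [16, Theorems 3 and 6], this holds if and only if $T_t:=\exp(-tL)$ maps $K$ into $K$ for all $t\ge0$. In that case,

$$\tau(L):=\min\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }L\}$$

is an eigenvalue with an eigenvector in $K$.

The **Z**-transformations form a closed convex cone that is stable under transposition and under conjugation by automorphisms of $K$. This cone contains the maps $x\mapsto a\circ x$, the maps $\pm N_z$, and $-\Lambda$ whenever $\Lambda(K)\subseteq K$. The compression of a **Z**-transformation to $V(c)$ is a **Z**-transformation on $V(c)$.

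For a **Z**-transformation $L$, the positivity of $T_t$ and (J1) give

$$L\,V(c)\subseteq V(c)\iff\langle T_tc,e-c\rangle=0\ \ \forall t\ge0\iff L^TV(e-c)\subseteq V(e-c). \tag{3}$$

These conditions hold when $c$ is the support of an eigenvector of $L$ in $K$. We call $L$ *irreducible* if they hold only for $c=0$ and $c=e$; this is the space-irreducibility of [7]. Then $L^T$ is irreducible too, and all eigenvectors of $L$ and $L^T$ in $K$ are interior.

## 3. Optimal sets over self-dual cones; some general results

A *configuration* consists of nonzero convex cones $X\subseteq K_1$, $Y\subseteq K_2$ and linear maps $A:\operatorname{span}X\to V_2$, $B:\operatorname{span}Y\to V_1$ such that

$$X=\{x\in\operatorname{span}X:x\ge0,\ Ax\ge0\},\qquad Y=\{y\in\operatorname{span}Y:y\ge0,\ By\ge0\},$$

with $A(X)\perp Y$ and $B(Y)\perp X$. It is *realized* by $L$ if $v(L)=0$, $X(L)=X$, $Y(L)=Y$, and $A,B$ are the restrictions of $L$ and $-L^T$.

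By (2), every transformation with value zero realizes a configuration. Thus $(X,Y)$ is the pair of optimal cones of a game exactly when it extends to a realizable configuration.

Given a configuration, put

$$F=\Phi(X),\quad H=\Phi(Y),\quad F'=\Phi(AX),\quad H'=\Phi(BY),$$

$$\delta=\operatorname{codim}X-\operatorname{codim}Y,\quad m_1=n_1-\dim F-\dim H',\quad m_2=n_2-\dim H-\dim F'.$$

We work in $E=V_1\times V_2$ with the self-dual cone $C=K_1\times K_2$. Let

$$U=\{(x,Ax):x\in\operatorname{span}X\},\qquad W=\{(By,y):y\in\operatorname{span}Y\},$$

$$P=F\times F',\qquad Q=H'\times H.$$

Then $P$ and $Q$ are orthogonal faces of $C$. The subspace $U$ lies in $\operatorname{span}P$ and meets $\operatorname{ri}P$, and the same holds for $W$ and $Q$. Note that

$$m_2-\delta=n_2-\dim W-(\dim P-\dim U). \tag{4}$$

We say that $z_1,\dots,z_k\in E$ *reduce* a face $D_0$ to a face $D_k$ if each $\langle z_j,\cdot\rangle$ is nonnegative and not identically zero on $D_{j-1}$, where $D_j=D_{j-1}\cap z_j^\perp$. We allow $k=0$. Such vectors are linearly independent modulo $D_0^\perp$: a combination whose last nonzero coefficient has index $j$ does not vanish on $D_{j-1}$.

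A *certificate of length* $(l,k)$ consists of vectors $s_1,\dots,s_l$ and $z_1,\dots,z_k$ in $E$ such that:

- **(a)** the $s_i$ reduce $C\cap P^\perp$ to $Q$, and the $z_j$ reduce $C\cap Q^\perp$ to $P$;
- **(b)** $s_i\perp z_j$ for all $i,j$;
- **(c)** the $V_1$-components of the $s_i$ are independent modulo $\operatorname{span}X$, and the $V_2$-components of the $z_j$ are independent modulo $\operatorname{span}Y$.

**Theorem 1.** *A configuration over self-dual cones is realizable if and only if it has a certificate of length $(l,k)$ with*

$$l-m_1\le\delta\le m_2-k. \tag{5}$$

**Proof.** The graph $G$ of a map $L$ has orthogonal complement $G^\perp=\{(-L^Ty,y):y\in V_2\}$. By (2), $L$ realizes the configuration if and only if

$$U\subseteq G,\quad W\subseteq G^\perp,\quad G\cap C\subseteq U,\quad G^\perp\cap C\subseteq W. \tag{6}$$

*Necessity.* Assume (6), and start from $D_0=C\cap Q^\perp$. Suppose the face $D_{j-1}$ properly contains $P$. Since $G\cap C\subseteq P$, the subspace $G$ misses $\operatorname{ri}D_{j-1}$. By separation [15, Theorem 11.2], some $z_j\in G^\perp$ is positive on $\operatorname{ri}D_{j-1}$. It vanishes at a point of $U\cap\operatorname{ri}P$, and hence on $P$. Thus $P\subseteq D_j\subsetneq D_{j-1}$, and after finitely many steps $D_k=P$.

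The $z_j$ are independent modulo $D_0^\perp\supseteq W$. The projection $G^\perp\to V_2$ is injective, so their $V_2$-components are independent modulo $\operatorname{span}Y$.

Next, $G\cap\operatorname{span}P=U$. Indeed, if $g$ lies in this intersection and $u\in U\cap\operatorname{ri}P$, then $u+\varepsilon g\in G\cap C\subseteq U$ for small $\varepsilon$. Consequently,

$$\dim(G^\perp\cap P^\perp)=n_2-(\dim P-\dim U).$$

This space contains $W$ and all the $z_j$. By (4), $k\le m_2-\delta$. Exchanging the players gives $s_1,\dots,s_l\in G$ with $l\le m_1+\delta$. Condition (b) holds because $s_i\in G$ and $z_j\in G^\perp$.

*Sufficiency.* Given a certificate satisfying (5), let

$$G_0=U+\operatorname{span}\{s_i\},\qquad G_1=W+\operatorname{span}\{z_j\}.$$

Since $z_j\perp P$ and $s_i\perp Q$, condition (b) gives $G_0\perp G_1$. By (c), $\dim G_0=\dim U+l\le n_1$ and $\dim G_1=\dim W+k\le n_2$.

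Consider the Grassmannian of all $n_1$-dimensional subspaces $G$ with $G_0\subseteq G\subseteq G_1^\perp$. Each has codimension $r=n_2-\dim W-k$ in $G_1^\perp$. Suppose $S\subseteq G_1^\perp$ is a subspace with $\dim S\le r$. Passing to $G_1^\perp/G_0$, we see that $G\cap S=G_0\cap S$ for an open dense set of such $G$. We apply this observation twice.

First, take $S=G_1^\perp\cap(\{0\}\times V_2)$. By (c), $\dim S=r$ and $G_0\cap S=\{0\}$. So a generic $G$ is the graph of a map $L:V_1\to V_2$.

Second, take $S$ to be a complement of $U$ in $\operatorname{span}P$. By (4) and (5), $\dim S\le r$. The $s_i$ are independent modulo $\operatorname{span}P$, so $G_0\cap S=\{0\}$. Hence a generic $G$ satisfies $G\cap\operatorname{span}P=U$. By symmetry, a generic $G$ also satisfies $G^\perp\cap\operatorname{span}Q=W$.

Choose $G$ with all three properties. An element of $G\cap C$ is orthogonal to a point of $W\cap\operatorname{ri}Q$, and hence to $Q$. It is also orthogonal to every $z_j$. It therefore lies in $P$, and so in $U$. Likewise $G^\perp\cap C\subseteq W$. This proves (6). □

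**Remark.** In particular, $-m_1\le\delta\le m_2$ for every game. If $P=C\cap Q^\perp$ and $Q=C\cap P^\perp$, the empty certificate shows that these inequalities also suffice.

The last assertion below recovers the Kaplansky theorem of [8].

**Corollary 1.** *Suppose $n_1=n_2$ and player II has an interior optimal strategy. Then $\dim X(L)\le\dim Y(L)$, with equality if and only if player I also has an interior optimal strategy. If all optimal strategies of player II are interior, then the game is completely mixed and its optimal pair is unique.*

**Proof.** We may assume $v(L)=0$. Since $H=K_2$, the left inequality in (5) reads

$$\dim Y\ge\dim X+\dim H'+l.$$

If $\dim X=\dim Y$, then $H'=\{0\}$ and $l=0$. So $K_1\cap F^\perp=\{0\}$, which means $F=K_1$. Conversely, if $F=K_1$, exchanging the players gives $\dim Y\le\dim X$.

Since $\dim Y>\dim H'$, the map $B$ has a nonzero null vector $y_0$. If some $y\in Y$ is not a multiple of $y_0$, then the line $y+\mathbb Ry_0$ meets $\partial K_2$ at a nonzero point of $Y$. Under the last hypothesis this is impossible. Hence $\dim Y=\dim X=1$, and $F=K_1$. □

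## 4. Optimal sets over symmetric cones

In this section $V_1,V_2$ are Euclidean Jordan algebras with units $e_1,e_2$, regarded as ideals of $E$. For a configuration, write $P=C(c_1)$ and $Q=C(c_3)$, and put $c_2=(e_1,e_2)-c_1-c_3$. Let $E_{ij}$ be the corresponding Peirce spaces. Define

$$\sigma=\begin{cases}0&\text{if }c_2=0,\\ 1&\text{if }c_2\ne0\text{ and }E_{13}\ne0,\\ 2&\text{if }E_{13}=0,\ E_{12}\ne0\text{ and }E_{23}\ne0,\\ \infty&\text{otherwise.}\end{cases}$$

The case $\sigma=0$ is that of strict complementarity. By (J2), $\sigma$ is finite exactly when $c_2=0$ or both $c_1$ and $c_3$ are noncentral.

**Theorem 2.** *A configuration over symmetric cones is realizable if and only if*

$$\sigma-m_1\le\delta\le m_2-\sigma. \tag{7}$$

**Proof.** We have $C\cap Q^\perp=C(c_1+c_2)$ and $C\cap P^\perp=C(c_2+c_3)$. If $c_2=0$, the assertion is the remark after Theorem 1. Assume $c_2\ne0$.

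*Necessity.* We show that every certificate has $l,k\ge\sigma$. Clearly $l,k\ge1$, so suppose $E_{13}=0$.

The projection $z^\circ$ of $z_1$ onto $E(c_1+c_2)$ is nonzero, belongs to $C(c_1+c_2)$ by self-duality, and is orthogonal to $c_1$. Thus $z^\circ\in C(c_2)$. Arguing likewise for $s_1$, we get

$$z_1\in z^\circ+E_{23}+E_{33},\qquad s_1\in s^\circ+E_{12}+E_{11},\qquad z^\circ,s^\circ\in C(c_2)\setminus\{0\}.$$

Hence $\langle s^\circ,z_1\rangle=\langle s^\circ,z^\circ\rangle=\langle s_1,z_1\rangle=0$. So the face $C(c_1+c_2)\cap z_1^\perp$ contains $s^\circ\notin P$, which gives $k\ge2$. Similarly $l\ge2$.

If also $E_{12}=0$, then $s^\circ\in s_1+\operatorname{span}P$ is orthogonal to every $z_j$. This forces $s^\circ\in P$, a contradiction. So $E_{12}\ne0$, and similarly $E_{23}\ne0$. Thus $\sigma=2\le l,k$.

*Sufficiency.* Assume (7). We construct a certificate of length $(\sigma,\sigma)$. We will use

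$$n_1-\dim H'-\dim X=m_1+\operatorname{codim}X\ge m_1+\delta\ge\sigma \tag{8}$$

and its counterpart for player II.

*Case $\sigma=1$.* Consider

$$s_1=tc_2+s',\quad z_1=c_2+z',\qquad t>0,\quad s'\in E_{11}+E_{13},\quad z'\in E_{33}+E_{13}.$$

Every such choice satisfies (a). If $c_2$ has a nonzero $V_1$-component, then the $V_1$-component of $s_1$ lies outside $\operatorname{span}X$. Otherwise, $V_1\cap(E_{11}+E_{13})$ has dimension $n_1-\dim H'$, which exceeds $\dim X$ by (8). In both cases $s_1$ satisfies (c) for all $t>0$ and all $s'$ in an open dense set. The corresponding statement holds for $z'$.

Since $E_{13}\ne0$, we can choose such $s',z'$ with $\langle s',z'\rangle<0$. Then $t=-\langle s',z'\rangle/\|c_2\|^2$ gives (b).

*Case $\sigma=2$.* No simple ideal contains nonzero components of both $c_1$ and $c_3$. Let $r_i$ be the sum of the units of those simple ideals of $V_i$ in which both components vanish. Split $c_2=f+g$ into orthogonal idempotents as follows.

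- In a simple ideal where $c_3$ has a nonzero component, assign the component of $c_2$ to $f$.
- In a simple ideal where $c_1$ has a nonzero component, assign it to $g$.
- If $r_1\ne0$, assign one primitive idempotent below $r_1$ to $f$, and the rest of $r_1$ to $g$.
- If $r_2\ne0$, assign one primitive idempotent below $r_2$ to $g$, and the rest of $r_2$ to $f$.

Then $E_{12}$ is the Peirce space between $c_1$ and $g$, and $E_{23}$ is the Peirce space between $f$ and $c_3$. In particular $f,g\ne0$.

Choose $\alpha\in E_{12}$ with $\|\alpha\|=\|f\|$, having a nonzero $V_i$-component whenever $V_i\cap E_{12}\ne0$. Choose $\beta\in E_{23}$ in the same way, with $\|\beta\|=\|g\|$. For $a_1,a_2\in\operatorname{span}F$ and $b_1,b_2\in\operatorname{span}H$, put

$$\begin{aligned}s_1&=f+\alpha+a_1,&\qquad z_1&=g+\beta+b_1,\\ s_2&=g-\beta+a_2,& z_2&=f-\alpha+b_2.\end{aligned}$$

The choice of norms gives (b). On $C(c_2+c_3)$, the functional $s_1$ agrees with $f$, and its zero set is $C(g+c_3)$. On that face $s_2$ agrees with $g$, and its zero set is $Q$. The same reasoning applies to $z_1,z_2$. So (a) holds.

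It remains to arrange (c). Let $\xi_1,\xi_2$ be the $V_1$-components of $f+\alpha$ and $g-\beta$. They are orthogonal to each other and to $F$. Both are nonzero if $V_1\cap E_{12}\ne0$, or $V_1\cap E_{23}\ne0$, or $\operatorname{rank}r_1\ge2$. In these cases take $a_1=a_2=0$.

Otherwise $V_1=\operatorname{span}F\oplus\mathbb Rr_1\oplus\operatorname{span}H'$, and (8) gives $\operatorname{codim}X\ge2-\operatorname{rank}r_1$. If $\operatorname{rank}r_1=1$, then $\xi_1=r_1$ and $\xi_2=0$, and we take $a_1=0$ and $a_2\notin\operatorname{span}X$. If $r_1=0$, we take $a_1,a_2$ independent modulo $\operatorname{span}X$. The vectors $b_1,b_2$ are chosen symmetrically. □

**Remarks.** (i) For nonnegative orthants, every idempotent is central. So (7) says that $c_2=0$ and $\delta=0$, which is the theorem of [2,6].

(ii) On the algebra $\mathcal S^2$ of real symmetric $2\times2$ matrices, take the Lyapunov transformation $x\mapsto Jx+xJ^T$ with $J=\begin{bmatrix}0&1\\0&0\end{bmatrix}$. Its value is zero, its optimal cones are the rays of $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, and both slacks vanish. Here $\sigma=m_1=m_2=2$ and $\delta=0$, so both inequalities in (7) are equalities.

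We now eliminate the slacks. For nonzero idempotents $p\in V_1$ and $q\in V_2$, let

$$\nu_1=n_1-\dim V_1(p),\qquad \nu_2=n_2-\dim V_2(q),$$

$$\rho_1=\min\{2,\operatorname{rank}(e_1-p)\},\qquad \rho_2=\min\{2,\operatorname{rank}(e_2-q)\}.$$

Define an interval $I(p,q)$ of integers as follows.

| Case | $I(p,q)$ |
|---|---|
| $p$ and $q$ noncentral | $[1-\nu_1,\ \nu_2-1]$ |
| $p$ central, $q$ noncentral | $[\min\{0,1-\nu_1\},\ \nu_2-\rho_2]$ |
| $p$ noncentral, $q$ central | $[\rho_1-\nu_1,\ \max\{0,\nu_2-1\}]$ |
| both central, neither $K_1(e_1-p)$ nor $K_2(e_2-q)$ polyhedral | $[3-\nu_1,\ \nu_2-3]$ |
| both central, otherwise | $\{0\}$ |

**Theorem 3.** *If the optimal cones of a game generate the faces $K_1(p)$ and $K_2(q)$, then $\delta\in I(p,q)$.*

*Conversely, let $S_1\subseteq V_1(p)$ and $S_2\subseteq V_2(q)$ be subspaces meeting the relative interiors of these faces. If $X=S_1\cap K_1$ and $Y=S_2\cap K_2$ satisfy $\delta\in I(p,q)$, then they are the optimal cones of a game.*

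**Proof.** Write $H'=K_1(p')$ and $F'=K_2(q')$, where $p'\le e_1-p$ and $q'\le e_2-q$. For the cones in the converse, every such pair of idempotents comes from a configuration: take $Ax=\langle x,e_1\rangle q'$ and $By=\langle y,e_2\rangle p'$.

Write $d(c)$ for the dimension of the face with support $c$. By Theorem 2, it suffices to show that $I(p,q)$ is the union of the integer intervals

$$J(p',q')=[\sigma+d(p')-\nu_1,\ \nu_2-d(q')-\sigma],$$

where $\sigma$ is computed from $c_1=(p,q')$ and $c_3=(p',q)$.

The choice $(p',q')=(e_1-p,e_2-q)$ has $\sigma=0$, and its interval $J_0$ contains $0$. If $q\ne e_2$, then always $d(q')+\sigma\ge1$, and similarly for $p$. When $p$ is noncentral, choose a primitive idempotent $p^\circ\le e_1-p$ in a simple ideal where $p$ has a nonzero component. Choose $q^\circ$ likewise when $q$ is noncentral.

Suppose both are noncentral. All the intervals lie in $[1-\nu_1,\nu_2-1]$. This interval is covered by

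$$J(p^\circ,0)=[2-\nu_1,\nu_2-1]\quad\text{and}\quad J(0,q^\circ)=[1-\nu_1,\nu_2-2].$$

Suppose $p$ is central and $q$ is not. Either $\sigma=0$ and $q'=e_2-q$, or finiteness of $\sigma$ forces $q'$ to be noncentral, hence nonzero. In both cases $d(q')+\sigma\ge\rho_2$. The left endpoints are at least $1-\nu_1$ if $p\ne e_1$, and at least $0$ if $p=e_1$. Conversely, $J(0,q^\circ)\supseteq[1-\nu_1,\nu_2-2]$ and $J_0=[0,\nu_2-d(e_2-q)]$ together cover $I(p,q)$. The third case is symmetric.

Suppose both are central. Then $E_{13}=0$ and $J_0=\{0\}$. Any other choice with finite $\sigma$ has $\sigma=2$, with $p'$ and $q'$ both noncentral. Such a choice exists exactly when $V_1(e_1-p)$ and $V_2(e_2-q)$ each contain a simple ideal of rank at least two. Primitive $p',q'$ then give the largest interval, $[3-\nu_1,\nu_2-3]$, which contains $0$. □

**Corollary 2.** *Let $V_1=V_2$ be simple. A pair of strategies $(\bar x,\bar y)$ is the unique optimal pair of some game if and only if both strategies are interior or both lie on the boundary of the cone.*

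**Proof.** Apply Theorem 3 with $S_1=\mathbb R\bar x$ and $S_2=\mathbb R\bar y$, so that $\delta=\nu_2-\nu_1$. The only nonzero central idempotent is the unit. If both strategies are interior, then $\delta=0$. If neither is, then $\nu_1,\nu_2\ge1$ and the first row of the table applies. If only $\bar x$ is interior, then $\delta=\nu_2>\nu_2-\rho_2$. The remaining case is symmetric. □

## 5. Unique optimal pairs of a Z-transformation

Now let $V_1=V_2=V$ be a Euclidean Jordan algebra, and let $e_1=e_2=e$ be its unit. By Corollary 2, the ranks in a unique optimal pair can be very different. We show that this freedom largely disappears for **Z**-transformations with value zero.

We need two lemmas. In both, $V=V_{11}\oplus V_{12}\oplus V_{22}$ is the Peirce decomposition for $e=c_1+c_2$. A subscript $ij$ on a transformation denotes its compression to $V_{ij}$.

The first lemma adapts a standard argument on fixed points of trace-preserving positive maps [17, Chapter 6]. For related structure results on Lindblad generators, see [1].

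**Lemma 1.** *Let $c_1,c_2\ne0$, and let $L$ be a **Z**-transformation leaving each $V_{ij}$ invariant. Suppose $L_{11}$ and $L_{22}$ are irreducible with $\tau(L_{ii})\ge0$, and $L_{12}$ has a nonzero kernel. Then $\tau(L_{11})=\tau(L_{22})=0$ and $\operatorname{rank}c_1=\operatorname{rank}c_2$.*

**Proof.** Let $y_i\in\operatorname{ri}K(c_i)$ be an eigenvector of $L_{ii}^T$ for $\tau(L_{ii})$. Replacing $L$ by $g_aLg_a^{-1}$, where $a=y_1^{1/2}+y_2^{1/2}$, we may assume $y_i=c_i$. Then $T_t^Te\le e$.

Take $0\ne h\in V_{12}$ with $Lh=0$. Let $h=h_+-h_-$ be its decomposition into positive and negative parts, with supports $d_+$ and $d_-$. Then

$$\langle T_th_+,e\rangle\le\langle h_+,e\rangle=\langle h,d_+\rangle=\langle T_th,d_+\rangle\le\langle T_th_+,d_+\rangle.$$

Hence $T_th_+\in V(d_+)$, and similarly $T_th_-\in V(d_-)$. Since $T_th=h$, we get $T_th_\pm=h_\pm$. Thus $L|h|=0$, where $|h|=h_++h_-$.

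By (J2), $|h|=(h^2)^{1/2}$ lies in $V_{11}+V_{22}$, and both its components are nonzero. These components are null vectors of $L_{11}$ and $L_{22}$ in $K$. So $\tau(L_{ii})=0$, and irreducibility gives $|h|>0$.

Now $w=h\circ|h|^{-1}$ lies in $V_{12}$ and satisfies $w^2=e$. For $i=1,2$,

$$\operatorname{tr}c_i=\operatorname{tr}(c_i\circ w^2)=\operatorname{tr}\big((c_i\circ w)\circ w\big)=\tfrac12\operatorname{tr}e.\qquad\square$$

**Lemma 2.** *Let $M$ be a **Z**-transformation leaving $V_{22}$ and $V_{12}+V_{22}$ invariant, where $c_2=0$ is allowed. Suppose $M_{12}$ has zero kernel and $M_{11}y_1=0$ for some $y_1\ge0$ with support $c_1$. Then there is $y\ge0$ with $My\le0$ and $\operatorname{rank}y=\operatorname{rank}c_1$.*

**Proof.** For $z\in V_{12}$, let $\varphi=\exp(N_z)$ and $y=\varphi y_1$. Then $y\ge0$ has the required rank, and $y\in y_1+2z\circ y_1+V_{22}$.

The $V_{11}$-component of $My$ is zero. Its $V_{12}$-component is $(My_1)_{12}+2M_{12}(z\circ y_1)$, and by (J4) we can choose $z$ to make this zero as well. Then $My\in V_{22}$.

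Since $\varphi$ fixes $V_{22}$ pointwise, $My=(\varphi^{-1}M\varphi)y_1$. The **Z**-property of $\varphi^{-1}M\varphi$ gives $\langle My,b\rangle\le0$ for all $b\in K(c_2)$. Hence $My\le0$. □

**Theorem 4.** *Let $L$ be a **Z**-transformation on a Euclidean Jordan algebra, with $v(L)=0$ and a unique optimal pair $(\bar x,\bar y)$. Then either $\bar x,\bar y>0$, or*

$$\bar x\perp\bar y\quad\text{and}\quad\operatorname{rank}\bar y\in\{1,\operatorname{rank}\bar x\}.$$

**Proof.** Let $p,q$ be the supports of $\bar x,\bar y$. By (2), $T_t$ preserves the ray $X(L)$ and $T_t^T$ preserves the ray $Y(L)$. Hence

$$L\bar x=\lambda\bar x,\qquad L^T\bar y=-\mu\bar y,\qquad \lambda,\mu\ge0.$$

In particular, $V(q)$ is invariant under $L^T$.

Suppose $\mu>0$. Then $(\lambda+\mu)\langle\bar x,\bar y\rangle=0$ gives $\bar x\perp\bar y$. Also, every $y\in V(q)$ near $\bar y$ satisfies $y\ge0$ and $L^Ty\le0$. So $\dim V(q)=1$, and we are done.

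From now on let $\mu=0$, so that $\tau(L)\le0$. An eigenvector of $L^T$ in $K$ for $\tau(L)$ belongs to $Y(L)$, and therefore $\tau(L)=0$. Consequently every eigenvector of $L$ in $K$ belongs to $X(L)$. It follows that $\lambda=0$ and that every nonzero $L$-invariant subspace $V(c)$ contains $\bar x$.

By (3), $V(e-q)$ is $L$-invariant. So either $q=e$ or $\bar x\perp\bar y$. It remains to prove that $\operatorname{rank}p=\operatorname{rank}q$.

Choose a maximal chain of distinct idempotents $0=f_0\le f_1\le\dots\le f_m=e$ with every $V(f_i)$ invariant under $L$. Since $V(p)$ is the smallest nonzero invariant subspace of this form, $f_1=p$. Put $c_i=f_i-f_{i-1}$, and take the corresponding Peirce decomposition. By (3), both $V(f_j)$ and $V(e-f_i)^\perp$ are $L$-invariant. Intersecting them gives

$$L\,V_{ij}\subseteq\bigoplus_{k\le i,\ l\le j,\ k\le l}V_{kl}\qquad(i\le j). \tag{9}$$

Thus $L$ is block triangular with diagonal blocks $L_{ij}$, and $\tau_i:=\tau(L_{ii})\ge0$. Also $\tau_1=0$.

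Each $L_{ii}$ is irreducible. Indeed, if $c\le c_i$ and $V(c)$ is invariant under $L_{ii}$, then (9) gives

$$\langle T_t(f_{i-1}+c),e-f_{i-1}-c\rangle=\langle\exp(-tL_{ii})c,c_i-c\rangle=0.$$

By (3) and the maximality of the chain, $c=0$ or $c=c_i$.

Let $a=\sum_is^ic_i$ with $s>0$. By (J3) and (9), $g_a^{-1}Lg_a$ tends to $\bigoplus L_{ij}$ as $s\to0$. So this block diagonal map is a **Z**-transformation. Apply Lemma 1 to its restriction to $V(c_i+c_j)$. For $i<j$, we obtain

$$\ker L_{ij}\ne0\ \Longrightarrow\ \tau_j=0\ \text{ and }\ \operatorname{rank}c_j=\operatorname{rank}c_i. \tag{10}$$

Let $i$ be the largest index with $\tau_i=0$ and $\operatorname{rank}c_i=\operatorname{rank}p$. By (10), $\ker L_{ij}=0$ for all $j>i$.

Let $M$ be the restriction of $L^T$ to $V(e-f_{i-1})$, and decompose the unit of this algebra as $c_i+(e-f_i)$. By (9), $M$ has the invariant subspaces required in Lemma 2. Its compression to $\bigoplus_{j>i}V_{ij}$ is block triangular with invertible diagonal blocks. Finally, $L_{ii}^T$ has a null vector in $K$ with support $c_i$.

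Lemma 2 gives $y\in Y(L)$ with $\operatorname{rank}y=\operatorname{rank}p$. This $y$ is a positive multiple of $\bar y$, which completes the proof. □

The necessity in item (i) below is due to Gowda and Ravindran [8, Theorem 6].

**Theorem 5.** *Let $V$ be a simple Euclidean Jordan algebra, and let $\bar x,\bar y$ be strategies. Then $(\bar x,\bar y)$ is the unique optimal pair of some **Z**-transformation*

*(i) with positive value if and only if $\bar x,\bar y>0$;*

*(ii) with value zero if and only if $\bar x,\bar y>0$, or $\bar x\perp\bar y$ and $\operatorname{rank}\bar y\in\{1,\operatorname{rank}\bar x\}$;*

*(iii) with negative value if and only if $\bar x,\bar y>0$ or $\bar x,\bar y\in\partial K$.*

**Proof.** (i) By [8, Theorem 6], a **Z**-transformation with positive value has a unique optimal pair, and this pair is interior.

Conversely, choose $\varepsilon>0$ with $a=\bar x-\varepsilon e>0$ and $b=\bar y-\varepsilon e>0$, and let $\gamma=\langle a,e\rangle=\langle b,e\rangle$. Then

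$$L=(\varepsilon I+\gamma^{-1}ab^T)^{-1}=\frac1\varepsilon\Big(I-\frac{ab^T}{\varepsilon\gamma+\langle a,b\rangle}\Big)$$

is a **Z**-transformation with $L\bar x=e=L^T\bar y$. Its value is $1$, and $(\bar x,\bar y)$ is its optimal pair.

(iii) For any $L$ and all large $t$, the map $L-t\,ee^T$ has negative payoff at every pair of strategies. It is therefore a **Z**-transformation with negative value, and it has the same optimal strategies as $L$. Now apply Corollary 2.

(ii) Necessity is Theorem 4. For $\bar x,\bar y>0$, take $L=\langle\bar x,\bar y\rangle I-\bar x\bar y^T$, so that $L\bar x=0=L^T\bar y$. If $Lx\ge0$, then $Lx\perp\bar y$ forces $Lx=0$, and so $x\in\mathbb R\bar x$. The argument for player II is the same.

Now let $\bar x\perp\bar y$, with supports $p,q$, and put $c=e-p-q$. It suffices to find a **Z**-transformation $L$ with value zero and optimal cones $\mathbb R_+p$ and $\mathbb R_+q$. Indeed, let $a=\bar x^{1/2}+c+\bar y^{-1/2}$, with the inverse taken in $V(q)$. Then $g_aLg_a^{-1}$ has value zero and optimal cones $\mathbb R_+\bar x$ and $\mathbb R_+\bar y$.

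Choose a nonzero $h$ in the Peirce space between $p$ and $q$. Let $N=N_h$ be the map of (J4) for $c_1=q$ and $c_2=e-q$. Then

$$N=0\text{ on }V(e-q),\qquad N^T=0\text{ on }V(q),\qquad Nh=2p\circ h^2,\qquad N^Th=2q\circ h^2.$$

*Case $\operatorname{rank}q=1$.* Define the **Z**-transformation

$$Lx=(e-2q)\circ x-\frac{\langle x,e\rangle}{\|p\|^2}\,p-Nx.$$

We have $Lp=0$ and $L^Tq=-q$, so $v(L)=0$. Also $Lh=-Nh$.

Let $x\in X(L)$. From $0\le\langle Lx,q\rangle=-\langle x,q\rangle$, we get $x\in V(e-q)$. Then $Lx=x-\langle x,e\rangle p/\|p\|^2$ lies in $K$ and is orthogonal to $e$. So it vanishes, and $x\in\mathbb R_+p$.

Let $y\in Y(L)$. Since $\langle L^Ty,p\rangle=0$, we have $L^Ty\in V(e-p)$. Thus $L^Ty$ is orthogonal to $h$ and to $Nh\in V(p)$. The first relation gives $\langle y,Nh\rangle=0$. The second then gives

$$0=\langle y,LNh\rangle=-\frac{\|h\|^2}{\|p\|^2}\langle y,p\rangle.$$

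Hence $0\ge\langle y,Lc\rangle=\langle y,c\rangle$, and $y\in K(q)=\mathbb R_+q$.

*Case $\operatorname{rank}q=\operatorname{rank}p$.* Choose $h$ with $h^2=p+q$. Let $\Pi$ be the orthogonal projection onto the subalgebra $\operatorname{span}\{p,q,h\}$. The cone of squares of this subalgebra is self-dual in it, so $\Pi(K)\subseteq K$. Hence

$$Lx=x-\Pi x-\langle x,c\rangle p-Nx$$

defines a **Z**-transformation. We have

$$Lp=0,\qquad L^Tq=0,\qquad Lh=-2p,\qquad L^Th=-2q.$$

In particular $v(L)=0$.

Let $x\in X(L)$. Since $Lx\perp q$, we have $Lx\in V(e-q)$, and so $0=\langle Lx,h\rangle=-2\langle x,q\rangle$. Then $Nx=0$, and $0\le\langle Lx,p\rangle=-\langle x,c\rangle\|p\|^2$. Thus $x\in V(p)$. Now $Lx=x-\Pi x$ lies in $K(p)$ and is orthogonal to $p$, so $x=\Pi x\in\mathbb R_+p$.

Let $y\in Y(L)$. Since $L^Ty\perp p$, we similarly get $0=\langle y,Lh\rangle=-2\langle y,p\rangle$. Then $0\ge\langle y,Lc\rangle=\langle y,c\rangle$, so $y\in V(q)$. Finally, $L^Ty=y-\Pi y$ lies in $-K(q)$ and is orthogonal to $q$. Hence $y\in\mathbb R_+q$. □

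**Remarks.** (i) At value zero, the two players have different roles. On $\mathcal S^3$, the unique optimal pair of a **Z**-transformation with value zero can have ranks $(2,1)$, but not $(1,2)$.

(ii) The shift used for item (iii) preserves arbitrary optimal sets. So Theorems 1–3, with $K_1=K_2$, also describe the optimal sets of **Z**-transformations with negative value.

## 6. Concluding remarks

We have characterized the pairs of optimal strategy sets over symmetric cones, and the unique optimal pairs of **Z**-transformations on simple algebras. Two problems remain.

- For a self-dual cone that is not symmetric, Theorem 1 is exact but does not give the possible certificate lengths in closed form. For which cones can they be described by a single number, as in Theorem 2?
- For **Z**-transformations with value zero, our classification assumes a unique optimal pair. Which optimal sets of higher dimension occur in this class?
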